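# The $n^{-1/5}$ Barrier for Cheeger and Ratio Graph Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Cheeger and ratio cuts of proximity graphs on $n$ sample points are known to converge to optimal continuum partitions, for radii almost down to the connectivity threshold. We show that this convergence is necessarily slow. In dimensions two, three and four, for smooth densities and kernels and all radii $o(n^{-1/5})$ in the range of consistency, optimal two-way and multiway cuts misclassify a fraction of the points of order at least $n^{-1/5}$. No deterministic correction of the limiting partition removes this error. The bound also holds for the unweighted graph on a rectangle, where a faster decay had been observed numerically. On a rectangle with an affine density, larger radii suffer from a boundary bias, and we prove that the best rate over all admissible radii is $n^{-1/5}$, up to a factor $(\log n)^{1/5}$.

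*Keywords:* data clustering, balanced cut, rate of convergence, random geometric graph, minimal surface in a random medium.

## 1. Introduction

A common way to cluster a data cloud is to join nearby points by edges and to look for a partition that cuts few edges while keeping its parts large. García Trillos, Slepčev, von Brecht, Laurent and Bresson [1] proved that this procedure is consistent. When $n$ points are sampled from a density on a domain, the optimal Cheeger and ratio cuts of the graph converge to optimal partitions of the domain. Their theorem allows the connectivity radius $\varepsilon_n$ to be nearly as small as the distance between neighboring points. Their experiments indicate that the fraction of misclassified points decays like a power of $n$.

In this paper we ask how fast that decay can be. A graph of radius $\varepsilon_n$ can represent an interface to within $\varepsilon_n$, so in the plane one might hope for an error close to $n^{-1/2}$. We prove that for small radii the error is at least of order $n^{-1/5}$. The bound holds for each fixed smooth density, and not merely in a minimax sense. We then give a planar example in which $1/5$ is exactly the best exponent over all radii.

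The location of the interface is decided by energy differences of order $n^{-2/5}$. For sparse graphs, the known comparisons between discrete and continuum energies are far less precise than this. We therefore compare the random problem with two perturbations of itself, one that deforms the sample and one that moves a few of its points.

**Background on rates for graph cuts and on random interfaces.** Arias-Castro, Pelletier and Pudlo [2] studied cuts minimized over a restricted family of sets. Müller and Penrose [3] extended the two-way result of [1] to $n\varepsilon_n^d\gg\log n$ in all dimensions $d\ge2$. García Trillos, Murray and Thorpe [4] proved polynomial upper bounds on the error of Cheeger constants and cuts on closed manifolds, and left their optimality open. Precise fluctuation results are available for the cut of a fixed set [5] and for cuts on a fixed grid [6]. We know of no published lower bound on the error of the minimizers studied in [1].

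Our exponent corresponds to the Flory exponent for interfaces in random media. Versions of the lower bound $3/5$ on the planar wandering exponent were proved by Licea, Newman and Piza [7] and by Wüthrich [8]. The closest result is that of Dembin, Elboim, Hadas and Peled [9], who obtain the lower bound $(5-d)/5$ in ambient dimensions $d=2,3,4$ for a lattice height function with quadratic energy. These works use the symmetries of a stationary medium. Our Theorem 5 allows a nonconstant density, curved interfaces, balance terms and several classes.

Two of our tools are borrowed. Averaging opposite deformations is the Mermin–Wagner argument, in the form used by Pfister [10]. Perturbing the law of the environment to force fluctuations is a device used, for example, by Chatterjee [11] and by Dembin, Elboim and Peled [12].

### 1.1. Graph partitioning

Let $D\subset\mathbb R^d$ be a bounded, connected, open set with Lipschitz boundary. Let $\nu$ be a probability measure on $D$ whose density $\rho$ is continuous and bounded above and below by positive constants. The set $X_n$ consists of $n$ independent samples from $\nu$. The edge $\{x,y\}$ has weight
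$$\eta_\varepsilon(x,y)=\eta(|x-y|/\varepsilon),$$
where $\eta\ge0$ is non-increasing, positive and continuous at $0$, and satisfies $\eta(r)\le C\exp(-r)$.

For $Y\subset X_n$, let $|Y|$ be the fraction of the points that lie in $Y$, and let $\mathrm{Cut}(Y,Y^c)$ be the total weight of the edges leaving $Y$. The Cheeger, ratio and multiway ratio cuts minimize, respectively,
$$\frac{\mathrm{Cut}(Y,Y^c)}{\min(|Y|,|Y^c|)},\qquad \frac{\mathrm{Cut}(Y,Y^c)}{2|Y||Y^c|},\qquad \sum_{r=1}^R\frac{\mathrm{Cut}(Y_r,Y_r^c)}{|Y_r|}\tag{1.1}$$
over partitions into nonempty classes. We identify a partition with a labeling $u:X_n\to\{1,\dots,R\}$.

### 1.2. Continuum partitioning

The continuum problems are obtained from (1.1) by replacing $|Y|$ with $\nu(E)$, and the cut with the weighted perimeter $\int_D\rho^2\,d|D\mathbf 1_E|$. We call $\varepsilon_n$ *admissible* if
$$\varepsilon_n\to0\qquad\text{and}\qquad n\varepsilon_n^d/\log n\to\infty .$$
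This is the range of [3], and it contains the range of [1].

### 1.3. Accuracy of partitioning of data clouds

The error of $u$ relative to a partition $(A_1,\dots,A_R)$ of $D$ is
$$e(u)=\min_\pi\frac1n\#\{x\in X_n:\ x\notin A_{\pi(u(x))}\},$$
where $\pi$ runs over permutations of the labels. We write $e_n$ for the error of the optimal cut. If there are several optimal cuts, our lower bounds apply to the most accurate one and our upper bound to the least accurate one.

**Informal statement of the main results.** *For smooth densities and kernels and admissible radii $\varepsilon_n\ll n^{-1/5}$, the error $e_n$ is at least of order $n^{-1/5}$. On a rectangle with a nonconstant affine density, $\mathbb E e_n\ge cn^{-1/5}$ for every admissible sequence of radii, and the choice $\varepsilon_n=(\log n/n)^{1/5}$ gives $e_n\le C(\log n/n)^{1/5}$.*

**Remark 1** (Origin of the exponent). Displacing an optimal interface by $h$ costs about $h^2$. A layer of thickness $h$ contains about $nh$ points, so its density fluctuates by $(nh)^{-1/2}$. The two effects balance at $h=n^{-1/5}$, whatever the dimension. Admissible radii below this scale exist only for $d\le4$.

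**Remark 2.** We do not claim that the bound is attained when $\varepsilon_n\ll n^{-1/5}$. In the plane, the wandering exponent $2/3$ predicted in [13] suggests the larger error $n^{-2/9}\varepsilon_n^{-1/9}$ in that range. We do not prove this.

### 1.4. Outline

Section 2 collects elementary estimates on cuts, and Section 3 solves the continuum problem on a rectangle. The main results are stated in Section 4. Section 5 reduces the lower bound to the construction of a deformation. Sections 6 and 7 construct it for smooth kernels and for unweighted graphs. Section 8 determines the best rate on the rectangle, and Section 9 returns to the experiments of [1].

## 2. From point clouds to cells

Throughout, $\varepsilon=\varepsilon_n$ is admissible, $k=n\varepsilon^d$, and $n$ is large. The positive constants $c,C$ may depend on $D,\rho,\eta$ and the limiting partition. They do not depend on $n$, on $\varepsilon$, or on the parameters $\delta$ and $t$ introduced below. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-10})$.

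For a labeling $u$ of a finite set $X$, let $\mathrm{Cut}(u;U)$ be the weight of the edges that have differently labeled endpoints, both in $U$. Put
$$P(u;U)=\frac{\mathrm{Cut}(u;U)}{nk\varepsilon}.$$
We omit $U$ when $U=D$.

Let $Q$ be a fixed cube in $D$; in Section 8 it will be the whole rectangle. Tile $Q$ by congruent cubes, called *cells*, with side comparable to $\varepsilon$. We take them so small that their diameter is at most $\varepsilon$, and that $\eta_\varepsilon\ge\eta(0)/2$ between points of equal or adjacent cells. A *box* is a rectangular union of cells whose side lengths differ by a factor of at most $10$.

We call $X$ *regular* if each cell contains at least $ck$ of its points and each ball of radius $2\varepsilon$ contains at most $Ck$. By Chernoff's bound, all the samples used below are regular w.h.p.

Give each cell a most frequent label among its points. A point of $X$ is *exceptional* if its label differs from that of its cell. We extend $u$ to $Q\setminus X$ by the labels of the cells, and to the remaining points of $D$ by the label $1$. Finally, set
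$$\mu=\sum_{x\in X\cap Q}\delta_x+n\,dx|_Q .$$

**Lemma 3.** *Let $X$ be regular, let $u$ be a labeling, and let $U$ be a box.*

(i) *$U$ contains at most $C\,\mathrm{Cut}(u;U)/k$ exceptional points and at most $C\,\mathrm{Cut}(u;U)/k^2$ pairs of adjacent cells with different labels.*

(ii) $\displaystyle\iint\exp\Big(-\frac{|x-y|}{4\varepsilon}\Big)\mathbf 1_{u(x)\ne u(y)}\,d\mu(x)\,d\mu(y)\le C\,\mathrm{Cut}(u).$

(iii) *If $U$ contains at least $m$ points of some class and at least $m$ points outside that class, then*
$$\mathrm{Cut}(u;U)\ge ck^2\min\{m/k,\ (m/k)^{1-1/d}\}.$$

*Proof.* Each cell contains at least $ck$ points that carry its label. This gives (i).

In (ii), the pairs involving a given exceptional point contribute at most $Ck$. The other pairs come from differently labeled cells. Join two cells that differ by a lattice vector $z$ by a path of length $|z|_1$, changing one coordinate at a time. Each pair of adjacent cells lies on at most $|z|_1$ of these paths. By (i), the total contribution is at most $C\sum_z|z|_1\exp(-c|z|)\,\mathrm{Cut}(u)$.

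For (iii), merge all the other classes, which can only decrease the cut. If at least $m/2$ points of $U$ are exceptional, use (i). Otherwise each of the two labels is carried by at least $cm/k$ cells of $U$. The relative isoperimetric inequality in $U$ then gives $c(m/k)^{1-1/d}$ adjacent pairs with different labels, and (i) applies again. ∎

## 3. Continuum partitioning of a rectangle

Our example is
$$D=(0,1)\times(0,4),\qquad \rho(x)=\tfrac14+\alpha(x_2-2),\qquad|\alpha|\le\tfrac1{100}.\tag{3.1}$$
Thus $0.23\le\rho\le0.27$. Let $A$ be the part of $D$ below the horizontal line that bisects $\nu$, and let $\rho_0$ be the density on that line. The line lies at a height between $1.9$ and $2.1$.

**Lemma 4.** *Up to null sets, $\{A,A^c\}$ is the only continuum Cheeger cut for (3.1). Its value is $2\rho_0^2$.*

*Proof.* Let $E$ have finite perimeter and $0<\nu(E)\le1/2$. Let $\phi(y)$ be the length of its section at height $y$. The weighted perimeter of $E$ is at least $(T_1^2+T_2^2)^{1/2}$, where $T_i=\int\rho^2\,d|D_i\mathbf 1_E|$. By slicing,
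$$T_1\ge\int_{\{0<\phi<1\}}\rho^2\,dy,\qquad T_2\ge\int\rho^2\,d|D\phi| .$$
If $\{\phi=0\}$ or $\{\phi=1\}$ is null, then $T_1\ge0.23\,\nu(E)>2\rho_0^2\,\nu(E)$.

Otherwise every level set $\{\phi>s\}$, $0<s<1$, has a boundary point in $(0,4)$. Let $v_s$ be its mass for the measure $\rho\,dy$. The level sets with exactly one boundary point are nested, so they are either all lower intervals or all upper intervals. Since $(\rho^2)'=2\alpha\rho$, their weighted perimeter is $\rho_0^2\pm2\alpha(v_s-\frac12)$, with a common sign. A level set with more boundary points has weighted perimeter at least $2(0.23)^2$, which exceeds this expression.

The coarea formula and the inequality $|\alpha|<\rho_0^2$ now give
$$T_2\ge\rho_0^2\pm2\alpha\big(\nu(E)-\tfrac12\big)\ge2\rho_0^2\,\nu(E).$$
Equality throughout forces $T_1=0$, $\nu(E)=1/2$ and a single boundary point. Hence $E=A$ or $E=A^c$. ∎

## 4. Assumptions and statements of main results

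We call the kernel *smooth* if $z\mapsto\eta(|z|)$ is $C^2$ on $\mathbb R^d$ and its derivatives of order at most two are $O(\exp(-|z|))$. The Gaussian kernel is smooth. The *proximity kernel* is $\eta=\mathbf 1_{[0,1]}$.

**Theorem 5** (Smooth kernels). *Let $2\le d\le4$, let $\rho\in C^2(D)$, and let $\eta$ be smooth. Consider any of the problems (1.1), and any Borel partition $(A_1,\dots,A_R)$ of $D$ into $R\ge2$ sets of positive measure. There is $C$ such that, for every $\delta>0$ and every admissible sequence with $\varepsilon_n\le\delta n^{-1/5}$,*
$$\limsup_{n\to\infty}\ \mathbb P\big(e_n\le\delta n^{-1/5}\big)\le C\delta^{5/12}.$$
*The same holds if $e_n$ is measured against deterministic partitions $(A_1^n,\dots,A_R^n)$ that converge in measure to $(A_1,\dots,A_R)$.*

No uniqueness, regularity or stability of the continuum minimizer is assumed. The last assertion shows that the error is not a bias.

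**Theorem 6** (Unweighted graphs). *Let $d=2$, let $\rho$ be constant, and let $\eta$ be the proximity kernel. Consider the Cheeger or ratio cut, and let $\{A,A^c\}$ be a nontrivial partition of $D$ by a straight line. There is $\delta>0$ such that, for every admissible sequence with $\varepsilon_n\le\delta n^{-1/5}$,*
$$\mathbb Ee_n\ge\delta n^{-1/5}\qquad\text{for all large }n .$$

**Theorem 7** (The best rate over all radii). *Consider the Cheeger cut for (3.1), with $A$ as in Lemma 4. Let $\eta$ be the proximity kernel or a smooth kernel that vanishes on $(1,\infty)$.*

(i) *If $\varepsilon_n\to0$ and $n\varepsilon_n^3/\log n\to\infty$, then almost surely, for all large $n$,*
$$e_n\le C\Big(\varepsilon_n+\sqrt{\frac{\log n}{n\varepsilon_n^3}}\Big).$$

(ii) *If $\alpha\neq0$ and $\eta$ is smooth, then for every admissible sequence and all large $n$,*
$$\mathbb Ee_n\ge c\,\big(\varepsilon_n+n^{-1/5}\big).$$

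Taking $\varepsilon_n=\delta n^{-1/5}$ in (i) shows that, in the plane, the exponent in Theorems 5 and 6 cannot be improved.

## 5. A criterion for slow convergence

### 5.1. Outline of the argument

An accurate cut must have a fixed amount of its weight in a thin layer $Z$ along the continuum interface. We move a few sample points into $Z$, so few that the new sample is hard to distinguish from the old one. If optimal cuts stay in $Z$, this raises the expected optimal value. On the other hand, a cheap deformation takes the cut out of $Z$, so the value cannot rise by much.

### 5.2. Functional description of discrete cuts

Let $p=(p_r)$ be the vector of class proportions, and put $P_r(u)=\mathrm{Cut}(Y_r,Y_r^c)/(nk\varepsilon)$. After division by $nk\varepsilon$, each objective in (1.1) has the form $J(u)=\sum_ra_r(p)P_r(u)$. Here $a_r$ is $1/(2\min(p_1,p_2))$, $1/(4p_1p_2)$ or $1/p_r$.

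On a regular sample, $\min J\le K$ for some constant $K$. To see this, let $R-1$ of the classes be the points in fixed disjoint cubes inside $Q$.

We modify $J$ to remove its singularity at small classes. Put $\beta=\frac13\min_r\nu(A_r)$. For any finite set $X$, and allowing empty classes, define
$$F(X,u)=\sum_ra_r(p\vee\beta)P_r(u)+K\Big(2-\frac{\min_rp_r}\beta\Big)_+,\qquad G(X)=\min_uF(X,u).$$
The maximum $p\vee\beta$ is taken componentwise, and $G(\emptyset)=0$. We use the following facts repeatedly.

- $0\le G\le2K$ and $P(u)\le CF(X,u)$. In particular, minimizers of $F$ satisfy $P(u)\le C$.
- The coefficients $a_r(p\vee\beta)$ lie in $[1/4,C]$. They and the penalty are Lipschitz in $p$.
- Deleting or relabeling $m$ out of $n$ points changes each $p_r$ by at most $m/n$.

For $R=2$ these facts imply that, if $u$ minimizes $F(X_n,\cdot)$ and $u'$ differs from $u$ at $m$ points, then
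$$\mathrm{Cut}(u)\le\mathrm{Cut}(u')+Ck\varepsilon m.\tag{5.1}$$

We always have $F\ge\min(J,K)$, and $F=J$ when $\min_r p_r\ge2\beta$. Hence, w.h.p., every optimal cut with error at most $\beta/2$ minimizes $F$.

Let $u_n$ be a minimizer of $F(X_n,\cdot)$ with the least error, labeled to match the sets $A_r$. Denote its error by $\tilde e_n$. Then w.h.p. $\tilde e_n\le e_n$ whenever $e_n\le\beta/2$, and consequently
$$\mathbb E\tilde e_n\le C\,\mathbb Ee_n+O(n^{-10}).$$
It therefore suffices to prove our lower bounds for $\tilde e_n$.

### 5.3. Moving points into a layer

Fix $t\in(0,1]$ and set
$$\ell=tn^{-1/5},\qquad h=t^{1/6}n^{-1/5},\qquad\theta=(n\ell)^{-1/2}.$$
Then $\ell/h=h^2/\theta=t^{5/6}$. In the rest of this section and in Sections 6 and 7 we assume $\varepsilon\le\ell$. Pairs of points at distance at least $c$ then have total weight $O(n^2\exp(-c/\varepsilon))$, which is negligible in all our estimates.

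Let $B$ be a fixed closed ball or cube in the interior of $Q$. A *layer* is a deterministic set $Z\subset B$ with the following properties:

- it is a union of between $c\ell^{1-d}$ and $C\ell^{1-d}$ non-overlapping boxes with sides in $[\ell,4\ell]$;
- the set $A_1$ (or $A_1^n$) fills between $1/4$ and $3/4$ of the volume of each box.

For a Borel labeling $v$ of $D$ and a set $S\subset B$, define
$$I(X,v,S)=\frac1{k\varepsilon}\int_S\Big(\sum_{x\in X}\eta_\varepsilon(z,x)\mathbf 1_{v(z)\ne v(x)}+n\int_S\eta_\varepsilon(z,y)\mathbf 1_{v(z)\ne v(y)}\,dy\Big)dz .$$
Write $\nu_S$ for $\nu$ conditioned on $S$. Suppose that we add to $X$ at most $\vartheta n\nu(S)$ independent points with law $\nu_S$, where $\vartheta\le1$, and label them by $v$. Counting the new edges gives
$$\mathbb E[\text{increase of }P(v)]\le C\vartheta\,I(X,v,S).\tag{5.2}$$

**Proposition 8.** *Let $Z$ be a layer. Suppose that there are a sample $X'$ distributed as $X_n$, a random labeling $v$ of $D$, and an event $\Omega$ of high probability such that*
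$$\mathbb E[F(X',v);\Omega]\le\mathbb EG(X_n)+Ch^2,\qquad\mathbb E[I(X',v,Z);\Omega]\le C\ell/h.\tag{5.3}$$
*Then, for a constant $\kappa\in(0,1]$ that depends neither on $t$ nor on the constants in (5.3),*
$$\mathbb P(\tilde e_n\le\kappa\ell)\le Ct^{5/12}+o(1).$$

*Proof.* Let $M(X)$ be the largest value of $P(u;Z)$ among the minimizers $u$ of $F(X,\cdot)$.

**Step 1: An accurate cut passes through the layer.** W.h.p. each box of $Z$ contains at least $cn\ell^d$ sample points in $A_1$, and as many outside $A_1$. Suppose that $\tilde e_n\le\kappa\ell$ with $\kappa$ small. Then at least half of the boxes contain $c'n\ell^d$ points of class $1$ and as many other points. By Lemma 3(iii), each such box carries cut weight at least $ck^2(\ell/\varepsilon)^{d-1}$. Sum over the boxes and use $k^2\varepsilon^{1-d}=nk\varepsilon$. We find that, w.h.p.,
$$\tilde e_n\le\kappa\ell\quad\Longrightarrow\quad M(X_n)\ge c.\tag{5.4}$$

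**Step 2: The perturbed sample.** Put $q=\theta\nu(Z)$, and let $m$ be binomial with parameters $n$ and $q$. Let $X^0$ consist of $n-m$ independent points with law $(\nu-q\nu_B)/(1-q)$. Adding $m$ points with law $\nu_B$ produces a copy of $X_n$. Adding instead $m$ points with law $\nu_Z$ produces a sample $X^+$ of size $n$ from
$$\nu^+=\nu-q\nu_B+q\nu_Z .$$
W.h.p. $m\le2nq$ and $X^0$ is regular. Since $G\le2K$, the exceptional events contribute only $O(n^{-10})$ to the expectations below.

Extend a minimizer on $X^0$ as in Section 2, and use it to label the points added in $B$. Lemma 3(ii) gives $I\le C$ for this labeling, so (5.2) yields
$$\mathbb EG(X_n)\le\mathbb EG(X^0)+Cq.\tag{5.5}$$

Given $X^+$, the points of $Z$ are added points independently, each with probability
$$\frac{\theta}{1-q/\nu(B)+\theta}\ge\frac\theta2 .$$
Choose, as a function of $X^+$ alone, a minimizer attaining $M(X^+)$, and restrict it to $X^0$. Each of its cut edges in $Z$ disappears with conditional probability at least $\theta/2$. Therefore
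$$\mathbb EG(X^0)\le\mathbb EG(X^+)-c\theta\,\mathbb EM(X^+)+Cq.\tag{5.6}$$

We can also produce $X^+$ from $X'$. Delete each point of $X'\cap B$ with probability $q/\nu(B)$, and replace it by a point with law $\nu_Z$. Label the result by $v$. By (5.2) and (5.3),
$$\mathbb EG(X^+)\le\mathbb EG(X_n)+C\big(h^2+\theta\ell/h+q\big).\tag{5.7}$$
Add (5.5)–(5.7) and use $q\le C\theta\ell$. This gives $\mathbb EM(X^+)\le Ct^{5/6}$.

**Step 3: Change of measure.** We have
$$\int\Big(\frac{d\nu}{d\nu^+}\Big)^2d\nu^+\le1+C(\theta^2\ell+q^2)\le1+\frac Cn .$$
The likelihood ratio of the two samples therefore has a bounded second moment. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb P(M(X_n)\ge c)\le C\,\mathbb P(M(X^+)\ge c)^{1/2}\le Ct^{5/12}.$$
Together with (5.4), this proves the proposition. ∎

## 6. Lower bound for smooth kernels

This section proves Theorem 5.

### 6.1. Construction of the layer

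Since $D$ is connected, there is $x_0\in D$ all of whose neighborhoods meet both $A_1$ and its complement in positive measure. Let $B$ be the closed ball about $x_0$ of a small radius $r$. In its interior choose a density point $x_-$ of $A_1$ and a density point $x_+$ of the complement. Rotate the coordinates so that $x_+-x_-$ points along the last axis, which we call vertical. Let $Q$ be the cube of side $6r$ centered at $x_0$.

There are congruent cubes $Q_\pm\subset B$, centered at $x_\pm$, such that $A_1$ fills more than $9/10$ of $Q_-$ and less than $1/10$ of $Q_+$. The same is true of $A_1^n$ for large $n$, so the construction applies to $A_1^n$ as well.

Group the cells into congruent cubic blocks with side in $[\ell,2\ell]$, and consider the vertical columns of blocks through $Q_\pm$. A fraction at least $4/5-o(1)$ of these columns contain a block of $Q_-$ that is more than half filled by $A_1$. The same fraction contain a block of $Q_+$ that is less than half filled. So at least half of the columns contain two adjacent blocks in $B$, one at least half filled and the other at most half filled.

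Select one such pair in each of these columns. Their union $Z$ is a layer, and it meets each vertical line in a set of length at most $C\ell$.

### 6.2. Deformation of the sample

Let $\chi$ be smooth, equal to $1$ near $B$, and supported within distance $2r$ of $x_0$. Define
$$V=\rho^{-1}\big(-\partial_d(x_1\chi),\,0,\dots,0,\,\partial_1(x_1\chi)\big).$$
This field is $C^2$ and $\operatorname{div}(\rho V)=0$, so its flow $\Phi_s$ preserves $\nu$. Near $B$ the flow is vertical, with speed $1/\rho$.

Take $s$ uniform on $[-h,h]$ and independent of $X_n$, and set
$$X'=\Phi_s(X_n),\qquad v=u_n\circ\Phi_s^{-1}.$$
Then $X'$ is distributed as $X_n$, and the class proportions are unchanged. Let $\Omega$ be the event that $X_n$ is regular.

For two points $x,y$, put $z(s)=(\Phi_sx-\Phi_sy)/\varepsilon$. The fields $V$ and $(DV)V$ are Lipschitz, so $|z'|+|z''|\le C|z|$, and $|z(s)|\ge|z(0)|/2$ for $|s|\le h$. Since the kernel is smooth,
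$$\Big|\frac{d^2}{ds^2}\,\eta(|z(s)|)\Big|\le C\exp\Big(-\frac{|x-y|}{4\varepsilon}\Big).$$
Expand $F(X',v)$ in $s$. The linear term has mean zero. On $\Omega$, Lemma 3(ii) bounds the remainder by $Ch^2$; pairs with a point outside $Q$ are either fixed by the flow or negligible. This proves the first inequality in (5.3).

For the second, a change of variables gives, up to a negligible term,
$$I(X',v,Z)\le C\int_Q\mathbf 1_{\Phi_sz\in Z}\ \omega(z)\,dz,$$
where
$$\omega(z)=\frac1{k\varepsilon}\int\exp\Big(-\frac{|z-y|}{4\varepsilon}\Big)\mathbf 1_{u_n(z)\ne u_n(y)}\,d\mu(y).$$
The function $\omega$ does not depend on $s$, and $\int_Q\omega\le C$ on $\Omega$ by Lemma 3(ii). The vertical sections of $Z$ have length at most $C\ell$, so $\mathbb P(\Phi_sz\in Z)\le C\ell/h$ for every $z$. This proves the second inequality in (5.3).

### 6.3. Conclusion of the proof of Theorem 5

If $\delta\le\kappa$, apply Proposition 8 with $t=\delta/\kappa$, noting that $\varepsilon\le\ell$. If $\delta>\kappa$, the assertion is trivial for large $C$. ∎

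## 7. Lower bound for unweighted graphs

This section proves Theorem 6. The Taylor expansion of Section 6 is not available for the proximity kernel. We use instead a deformation made of rigid pieces joined by hinges, which are narrow where the cut is likely to be.

Choose coordinates and $b>0$ so that $A=D\cap\{x_2<0\}$ and $Q=[-5b,5b]^2\subset D$. Let $B=[-4b,4b]^2$, and arrange that the horizontal axis is a grid line. Let $Z$ be a layer formed by a row of boxes centered on this axis, within $b/2\le x_1\le3b/2$.

### 7.1. Location of the cut edges

The first lemma does not use that $\rho$ is constant or that $\varepsilon\le\ell$. We will apply it again in Section 8.

**Lemma 9.** *Suppose that $\eta$ vanishes on $(1,\infty)$, that $X_n$ is regular, and that $u$ minimizes $F$. Let $N(y)$ be the number of misclassified points above height $y$. For $y\ge\varepsilon$,*
$$\mathrm{Cut}(u;\{x_2>y\})\le Ck\big(N(y-\varepsilon)-N(y)\big)+Ck\varepsilon N(y).$$
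*The analogous bound holds below the axis.*

*Proof.* Correct all the labels above height $y$. This removes every cut edge in $\{x_2>y\}$. Each new cut edge ends at a misclassified point with height in $(y-\varepsilon,y]$. Now apply (5.1). ∎

Let $\Gamma$ be the set of $x\in B$ such that the extension of $u_n$ is not constant on the disc of radius $2\varepsilon$ about $x$. Put
$$g(x)=h(|x_2|+h).$$

**Lemma 10.** *If $X_n$ is regular, then*
$$\mu(\Gamma)\le Cn\varepsilon\qquad\text{and}\qquad\int_\Gamma g\,d\mu\le Cn\varepsilon\,h(\tilde e_n+h).$$

*Proof.* By (5.1) with $m=1$, the oppositely labeled neighbors of a point outnumber its other neighbors by at most $Ck\varepsilon$. So every sample point in $Q$ has at least $ck$ neighbors with its own label.

If $x\in\Gamma$, there are sample points of both labels within $3\varepsilon$ of $x$. Hence there are $ck$ points of each label within $4\varepsilon$. By Lemma 3(iii), at least $ck^2$ cut edges lie within $C\varepsilon$ of $x$.

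A disc of radius $C\varepsilon$ has $\mu$-measure at most $Ck$, and $g$ varies on it by a bounded factor because $\varepsilon\le h$. Double counting gives
$$\mu(\Gamma)\le \frac Ck\,\mathrm{Cut}(u_n),\qquad \int_\Gamma g\,d\mu\le \frac Ck\sum_{\text{cut edges}} g(\text{midpoint}).$$
Integrating Lemma 9 over $y$ shows that the distances of these midpoints from the axis sum to at most $Cnk\varepsilon(\tilde e_n+\varepsilon)$. Since $\mathrm{Cut}(u_n)\le Cnk\varepsilon$, both claims follow. ∎

### 7.2. A piecewise rigid deformation

Let $\zeta$ be the odd continuous function with $\zeta(b)=1$ that is affine on $[0,b]$ and on $[b,2b]$ and vanishes on $[2b,\infty)$. Its breakpoints $b_1<\dots<b_4$ divide the axis into five intervals. For $|s|\le h$, choose rigid motions $T_0,\dots,T_4$ with rotation angles $O(h)$, such that $T_0=T_4=\mathrm{Id}$ and
$$T_j(x_1,0)=(x_1,s\zeta(x_1))+O(h^2)\quad\text{on the }j\text{th interval}.$$

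Let $\Lambda$ be a large constant. In the *hinge* $\{|x_1-b_j|\le\Lambda g(x)\}$ we have $|T_jx-T_{j-1}x|\le Cg(x)$, with $C$ independent of $\Lambda$ once $\Lambda h\le1$. In this hinge define
$$\Psi=(1-\psi)T_{j-1}+\psi T_j,\qquad\psi(x)=\frac12+\frac{x_1-b_j}{2\Lambda g(x)} .$$
Outside the hinges let $\Psi$ be the appropriate $T_j$.

For $r\in[b,2b]$, multiply $\Psi-\mathrm{Id}$ by a cutoff that decreases linearly from $1$ to $0$ on $r\le|x_2|\le r+\Lambda h$. Then translate the whole construction horizontally by $\xi\in[-b/4,b/4]$. Call the resulting map $\Phi$.

The Lipschitz constant of $\Phi-\mathrm{Id}$ is at most $C/\Lambda+Ch$, and we fix $\Lambda$ so that this is below $1/10$. Then $\Phi$ is a bi-Lipschitz homeomorphism of $D$, and $|\Phi-\mathrm{Id}|\le Ch$. It is locally rigid outside a closed set $H\subset B$. This set consists of the translated hinges up to height $r+\Lambda h$ and of the two cutoff strips over $|x_1|\le3b$. In particular $\nu(\Phi(H))=\nu(H)\ge ch$.

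Take $s,r,\xi$ uniform on their ranges, independent of each other and of $X_n$. For every $x\in B$ the following hold.

(a) $\mathbb P(x\in H)\le Cg(x)$ and $\mathbb P(\operatorname{dist}(x,H)\le2\varepsilon)\le C(g(x)+\varepsilon)$. This follows by averaging over $\xi$ and $r$.

(b) On the disc of radius $2\varepsilon$ about $x$, the map $\Phi$ is within $Cg(x)$ of a rigid motion.

(c) $\mathbb P(\Phi(x)\in Z)\le C\ell/h$. Indeed, $\Phi(x)\in Z$ forces $|x_2|\le Ch$, $\zeta(x_1-\xi)\ge1/5$ and $|x_2+s\zeta(x_1-\xi)|\le C\ell$.

Moreover, $\Phi$ maps the axis to a graph within $Ch^2$ of the graph of $s\zeta(\cdot-\xi)$. Since $\int\zeta=0$,
$$\nu(\Phi(H\cap A))-\nu(H\cap A)=\nu(\Phi(A))-\nu(A)=O(h^2).\tag{7.1}$$

Form $X'$ by applying $\Phi$ to the points of $X_n\setminus H$, and replacing each point of $X_n\cap H$ by a fresh uniform point of $\Phi(H)$. Then $X'$ is distributed as $X_n$. Put $v=u_n\circ\Phi^{-1}$.

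### 7.3. Conclusion of the proof of Theorem 6

Suppose that $\mathbb E\tilde e_n\le\kappa\ell/2$ for infinitely many $n$. We verify (5.3) for these $n$.

Let $\Omega$ be the event that $X_n$ and $X'$ are regular, that $\#(X_n\cap H)\le2n\nu(H)$, and that every $x\in X_n$ satisfies
$$\#\big\{y\in X_n:\ \varepsilon<|x-y|\le\varepsilon+\min(\varepsilon,Cg(x))\big\}\le C'\big(k\min(1,g(x)/\varepsilon)+\log n\big).\tag{7.2}$$
By Chernoff's bound, $\Omega$ has high probability. All expectations below are restricted to $\Omega$.

**The layer.** The integrand of $I(X',v,Z)$ vanishes outside $\Phi(\Gamma)$. Hence $I(X',v,Z)\le C\varepsilon^{-1}\nu(\Gamma\cap\Phi^{-1}Z)$. By (c) and Lemma 10, its mean is at most $C\ell/h$.

**Cut edges at fresh points.** A fresh point has at most $Ck$ cut edges, and has none unless it lies in $\Phi(\Gamma\cap H)$. By (a), the expected number of these edges, given $X_n$, is at most $Ck\int_\Gamma g\,d\mu$.

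**New cut edges between old points.** Suppose that $x,y\in X_n\setminus H$ are not neighbors and that their images form a cut edge. Then $|x-y|\le2\varepsilon$, the point $x$ lies in $\Gamma$, and the segment $[x,y]$ meets $H$. By (b), the point $y$ is counted in (7.2). By (a), the expected number of such edges at $x$ is at most
$$C(g(x)+\varepsilon)\big(k\min(1,g(x)/\varepsilon)+\log n\big)\le C\big(kg(x)+\varepsilon\log n\big)\le Ckg(x).$$
The last step uses $g\ge h^2$ and $n\varepsilon h^2\ge n^{1/2}h^2\gg\log n$. By Lemma 10, the two kinds of new edges increase the mean of $P$ by at most $Ch(\mathbb E\tilde e_n+h)\le Ch^2$.

**The balance term.** The removed points of class $1$ make up a fraction $\nu(H\cap A)$ of the sample, up to an error whose mean absolute value is at most $C(n^{-1/2}+h\,\mathbb E\tilde e_n)$. Here we used (a) for the misclassified points.

The fresh points of class $1$ make up a fraction $\nu(\Phi(H\cap\{u_n=1\}))$, up to a mean error $Cn^{-1/2}$. A wrongly labeled cell contains $ck$ misclassified points, so $\{u_n=1\}$ and $A$ differ in $Q$ by a set of area at most $C\tilde e_n$. By (a), we may replace $\{u_n=1\}$ by $A$ at a mean cost $Ch\,\mathbb E\tilde e_n$. Now (7.1) shows that the class proportions change by at most $Ch^2$ in mean absolute value.

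This proves (5.3). Markov's inequality and Proposition 8 give
$$\tfrac12\le\mathbb P(\tilde e_n\le\kappa\ell)\le Ct^{5/12}+o(1),$$
which is false for a small fixed $t$. For that $t$ we conclude that $\mathbb E\tilde e_n>\kappa\ell/2$ for all large $n$. The theorem follows. ∎

## 8. The best rate on a rectangle

This section proves Theorem 7. Translate (3.1) so that $A=D\cap\{x_2<0\}$, and take $Q=D$. We use the label $1$ for $A$ and the label $0$ for $A^c$. Let $\sigma_\eta=\int\eta(|z|)|z_2|\,dz$.

### 8.1. Two preliminary facts

**Lemma 11.** *There is $c_1>0$ with the following property. If $X_n$ is regular, $u$ minimizes $F$ and $e(u)\le c_1$, then at most $\exp(-c/\varepsilon)\,n\,e(u)$ misclassified points satisfy $|x_2|>3/2$.*

*Proof.* Let $y\in[1/2,3/2]$ be a grid height, and apply Lemma 3(iii) to the part of $D$ above $y$. If $c_1$ is small, the last term of Lemma 9 can be absorbed, because $\varepsilon N\le\sqrt{c_1kN}$ and $\varepsilon\to0$. We obtain
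$$N(y-\varepsilon)-N(y)\ge c\min\big\{N(y),\sqrt{kN(y)}\big\}.$$
Iterate this along grid heights, with steps of length between $\varepsilon$ and $2\varepsilon$.

If $N(1)\ge k$, then $\sqrt{N/k}$ increases by a constant at each step down to height $1/2$. This gives $N(1/2)\ge cn$, which is impossible for small $c_1$. So $N<k$ above height $1$, and there it decays geometrically. The lower half of $D$ is treated in the same way. ∎

The second fact is a discrete calibration identity. For $\tau\ge0$ put
$$f(x)=\sum_{y\in X_n}\eta_\varepsilon(x,y)\operatorname{sign}(y_2-x_2)\mathbf 1_{|y_2-x_2|>\tau\varepsilon}.$$
Call a pair *inverted* if its lower point has label $0$ and its upper point has label $1$. Let $W(u)$ be the weight of the inverted pairs whose heights differ by more than $\tau\varepsilon$. Let $L(u)$ be the weight of the cut edges whose heights differ by at most $\tau\varepsilon$. Checking each edge gives
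$$\mathrm{Cut}(u)=\sum_{x\in X_n}u(x)f(x)+2W(u)+L(u).\tag{8.1}$$

Suppose that $x$ is farther than $\varepsilon$ from the top and bottom of $D$. Replacing the sum in $f(x)$ by integration against $n\nu$ gives
$$\bar f(x)=\alpha k\varepsilon\int_{x+\varepsilon z\in D}\eta(|z|)\,|z_2|\,\mathbf 1_{|z_2|>\tau}\,dz.\tag{8.2}$$
Thus $|\bar f|\le|\alpha|\sigma_\eta k\varepsilon$. Moreover, $\bar f$ equals a constant $f_*$ except within $\varepsilon$ of the vertical sides.

### 8.2. Proof of the upper bound

We use Theorem 2.1 and Corollary 2.3 of [3]. In view of Lemma 4, they say that almost surely
$$e_n\to0\qquad\text{and}\qquad \min J\to\tfrac12\sigma_\eta\cdot2\rho_0^2=\sigma_\eta\rho_0^2 .$$
So for large $n$ every optimal cut $u$ minimizes $F$, and Lemma 11 applies to it. The other events used below have high probability, so almost surely they hold for all large $n$.

Put $\gamma=\varepsilon+\sqrt{\log n/(n\varepsilon^3)}$. Then $\gamma\to0$ and $\gamma\ge(\log n/n)^{1/5}$. Divide each row of cells into equal horizontal *strips* of height $\tau\varepsilon$, where $\Lambda\gamma\le\tau\le2\Lambda\gamma$. The constant $\Lambda\ge1$ is chosen at the end, and the other constants do not depend on it. A *brick* is the intersection of a strip with a cell. W.h.p. each brick contains between $ck\tau$ and $Ck\tau$ points.

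Let $u_0$ be the indicator of the region below the strip boundary nearest to the axis. Let $e$ be the fraction of points where $u\ne u_0$, so that $e(u)\le e+C\tau\varepsilon$. Put $\Delta=\frac1n\sum_x(u-u_0)(x)$.

**Step 1: Optimality.** We have $W(u_0)=0$ and $L(u_0)\le Cnk\varepsilon\tau^2$. W.h.p. the class proportions of $u_0$ are within $C\tau^2$ of $1/2$. The balance term of $u$ therefore exceeds that of $u_0$ by at most $-|\Delta|+C\tau^2$. Since $u$ is optimal,
$$P(u)-P(u_0)\le(\min J)\big(-|\Delta|+C\tau^2\big).$$
Insert (8.1) and use $|\alpha|<\rho_0^2$. With $W=W(u)$ and $L=L(u)$, we obtain
$$\frac{2W+L}{nk\varepsilon}+c|\Delta|\le C\tau^2+\frac1{nk\varepsilon}\Big|\sum_x(u-u_0)(x)\,(f(x)-f_*)\Big|.\tag{8.3}$$

**Step 2: The random term.** Let $S$ be a strip that meets $\{|x_2|\le3/2\}$. W.h.p., for every $x\in X_n\cap S$ and every run $U$ of consecutive bricks of $S$,
$$|f(x)-f_*|\le C\gamma k,\qquad\Big|\sum_{x\in X_n\cap U}(f(x)-f_*)\Big|\le C\gamma k^2\tau.\tag{8.4}$$

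To prove this, condition on the points in $S$. For $x\in S$, the sum $f(x)$ involves only points outside $S$, and its conditional mean is $(1+O(\tau\varepsilon))\bar f(x)$. Bernstein's inequality gives a deviation of at most $C\sqrt{k\log n}$, and hence the first bound.

For the second bound, only $Ck\tau$ points of $S$ are within $\varepsilon$ of a vertical side, so the conditional mean of the sum is $O(\varepsilon k^2\tau)$. Each point outside $S$ contributes at most $Ck\tau$ to the sum, and contributes nothing unless it lies in a set of measure $C\varepsilon$. The deviation is therefore at most $Ck\tau\sqrt{n\varepsilon\log n}\le C\gamma k^2\tau$. This proves (8.4).

Put $L_S=\mathrm{Cut}(u;S)$, so that $\sum_SL_S\le L$. Give each brick its majority label. As in Lemma 3(i), at most $CL_S/(k\tau)$ points of $S$ disagree with their brick, and the brick label changes at most $CL_S/(k\tau)^2$ times along $S$.

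Consider the maximal runs of bricks whose label differs from $u_0$. Their number is at most the number of changes, unless a single run fills $S$. In that case the number $N_S$ of points of $S$ with $u\ne u_0$ is at least $ck\tau/\varepsilon$. In both cases (8.4) gives
$$\Big|\sum_{x\in X_n\cap S}(u-u_0)(x)\,(f(x)-f_*)\Big|\le C\frac\gamma\tau L_S+C\gamma k\varepsilon N_S .$$
By Lemma 11, the remaining strips contribute at most $Cnk\exp(-c/\varepsilon)\le nk\varepsilon\tau^2$. For large $\Lambda$, inequality (8.3) becomes
$$\frac{W+L}{nk\varepsilon}+|\Delta|\le C(\tau^2+\gamma e).\tag{8.5}$$

**Step 3: Stability.** Put $\varrho=\varepsilon+(W+L)/(nk\varepsilon\tau)$. We approximate $u$ in two ways.

Let $u'$ be equal, on each strip, to the label of its first brick. It differs from $u$ at no more than $CL_S/(k\tau\varepsilon)$ points of $S$. This is clear if the brick label is constant on $S$. Otherwise $L_S\ge c(k\tau)^2$, while $S$ has only $Ck\tau/\varepsilon$ points.

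Let $u''$ be the cell label in each column of cells where this label is non-increasing in $x_2$, and $0$ in the other columns. Each of the other columns has at most $Ck/\varepsilon$ points and contributes at least $ck^2$ to $W+L$. Also, by Lemma 3(i), at most $Cn\varepsilon$ points are exceptional.

Hence $u'$ and $u''$ each differ from $u$ at no more than $Cn\varrho$ points. Both are constant on bricks, so they differ from each other on an area of at most $C\varrho$. In some column, then, they differ on a set of heights of measure at most $C\varrho$.

In that column $u''=\mathbf 1_{x_2<y}$ for some $y$. Since $u'$ depends only on $x_2$, the labeling $u$ differs from $\mathbf 1_{x_2<y}$ at no more than $Cn\varrho$ points of the whole sample. The difference $\mathbf 1_{x_2<y}-u_0$ has constant sign, so $e\le C\varrho+|\Delta|$.

By (8.5),
$$e\le C\big(\varepsilon+\tau+e/\Lambda\big).$$
Choosing $\Lambda$ large gives $e(u)\le C\gamma$, which is part (i). ∎

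### 8.3. The boundary bias

**Proposition 12.** *Under the assumptions of Theorem 7(ii), if $n\varepsilon^4\ge\log n$ and $n$ is large, then $\mathbb E\tilde e_n\ge c\varepsilon$.*

*Proof.* Let $\chi$ be smooth, supported in $(-1,1)$, and equal to $1$ near $0$. Put
$$V=\frac1\rho\Big(-\frac{\sin2\pi x_1}{2\pi}\,\chi'(x_2),\ \cos(2\pi x_1)\,\chi(x_2)\Big).$$
The flow $\Phi_s$ of $V$ preserves $D$ and $\nu$. Let $\Sigma(u)$ be the derivative of $P(u)$ at $s=0$ when the points follow this flow and keep their labels. Explicitly,
$$\Sigma(u)=\frac1{nk\varepsilon}\sum_{\{x,y\}}T(x,y)\,|u(x)-u(y)|,\qquad T(x,y)=\frac d{ds}\Big|_{s=0}\eta_\varepsilon(\Phi_sx,\Phi_sy).$$
We have $|T|\le C\mathbf 1_{|x-y|\le\varepsilon}$. In this proof $u_0=\mathbf 1_A$. On regular samples $|\Sigma(u_n)|+|\Sigma(u_0)|\le C$, by Lemma 3(ii). On all samples $|\Sigma|\le Cn^2$, so events of probability $O(n^{-10})$ can be ignored.

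**Step 1: The optimal cut is stationary on average.** The sample $\Phi_sX_n$ is distributed as $X_n$. Hence the function $s\mapsto\mathbb EF(\Phi_sX_n,u_n\circ\Phi_s^{-1})$ has a minimum at $s=0$. Differentiating gives
$$\mathbb E\big[a_1(p\vee\beta)\,\Sigma(u_n)\big]=0 .$$
The coefficient differs from $1$ by at most $C|p_1-\frac12|$. Therefore
$$|\mathbb E\Sigma(u_n)|\le C(\mathbb E\tilde e_n+n^{-1/2}).\tag{8.6}$$

**Step 2: The continuum cut is not stationary.** The expectation $\mathbb E\Sigma(u_0)$ is the derivative at $s=0$ of
$$(1-\tfrac1n)\,\varepsilon^{-3}\int_{\Phi_sA}\int_{D\setminus\Phi_sA}\eta_\varepsilon\,d\nu\,d\nu .$$
On the axis, $\rho V_2=\cos2\pi x_1$. Using (8.2) with $\tau=0$, we get
$$\mathbb E\Sigma(u_0)=\frac{1-1/n}{k\varepsilon}\int_0^1\cos(2\pi x_1)\,\bar f(x_1,0)\,dx_1=-\alpha\varepsilon\Big(\int\eta(|z|)\,|z_1z_2|\,dz+o(1)\Big).\tag{8.7}$$
Indeed, the constant $f_*$ integrates to zero. What remains is the part of the kernel lost at the two vertical sides.

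**Step 3: Comparison of the two.** We claim that w.h.p.
$$|\Sigma(u_n)-\Sigma(u_0)|\le C\tilde e_n.\tag{8.8}$$
We may assume that $\tilde e_n\le c_1$. As in (8.1),
$$nk\varepsilon\big(\Sigma(u_n)-\Sigma(u_0)\big)=\sum_x(u_n-u_0)(x)\,f_T(x)+2\sum_{\text{inverted pairs}}T(x,y),\tag{8.9}$$
where $f_T(x)=\sum_yT(x,y)\operatorname{sign}(y_2-x_2)$.

With $z=(y-x)/\varepsilon$, we have
$$T(x,y)=\eta'(|z|)\,\frac{z\cdot DV(x)z}{|z|}+O(\varepsilon).$$
Integrate against $\operatorname{sign}(z_2)$. The diagonal entries of $DV$ contribute nothing, by symmetry in $z_2$. The off-diagonal entries contribute nothing, by symmetry in $z_1$, unless $x$ is within $\varepsilon$ of a vertical side. There $\partial_1V_2+\partial_2V_1=O(\varepsilon)$. So $f_T(x)$ has mean $O(k\varepsilon)$. Since $\sqrt{k\log n}\le k\varepsilon$, Bernstein's inequality gives $|f_T|\le Ck\varepsilon$ on $X_n$ w.h.p. The first sum in (8.9) is thus $O(nk\varepsilon\tilde e_n)$.

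It remains to count the inverted pairs of length at most $\varepsilon$. Take $\tau=0$ in (8.1). W.h.p. $|f|\le Ck\varepsilon$ at the sample points with $|x_2|\le3/2$. Then (8.1), (5.1) and Lemma 11 give
$$W(u_n)\le Cnk\varepsilon\,\tilde e_n .$$
This controls the short inverted pairs, whose weight is bounded below. We reduce the longer pairs to short ones.

Let $\mathcal N(r,\lambda)$ count the inverted pairs with length at most $r\varepsilon$ and height difference at least $\lambda\varepsilon$. For $c\le r\le1$ and $\lambda\ge c\varepsilon$, we claim that w.h.p.
$$\mathcal N(r,\lambda)\le C\,\mathcal N(3r/4,\lambda/3).\tag{8.10}$$
Consider such a pair $x,y$, with height difference $\lambda'\varepsilon$. W.h.p. the parallelogram
$$\big\{x+\psi(y-x)+(\xi,0):\ \tfrac13\le\psi\le\tfrac23,\ |\xi|\le r\varepsilon/12\big\}$$
contains at least $ck\lambda'$ sample points, since $k\varepsilon\gg\log n$. Each of them forms, with $x$ or with $y$, a pair counted on the right of (8.10). Spread a unit charge equally over these pairs.

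A pair with height difference $\lambda''\varepsilon$ receives charge only from pairs that share one of its endpoints and have $\lambda''\le\lambda'\le3\lambda''$. W.h.p. there are at most $Ck\lambda''$ of those, so the charge received is bounded. This proves (8.10).

A bounded number of iterations gives $\mathcal N(1,\varepsilon)\le CW(u_n)$. Finally, every inverted pair contains a misclassified point, and w.h.p. each point has at most $Ck\varepsilon$ neighbors whose height is within $\varepsilon^2$ of its own. The second sum in (8.9) is therefore also $O(nk\varepsilon\tilde e_n)$, and (8.8) follows.

Combining (8.6)–(8.8) gives $c\varepsilon\le C(\mathbb E\tilde e_n+n^{-1/2})$. Since $n^{-1/2}=o(\varepsilon)$, the proposition is proved. ∎

### 8.4. Conclusion of the proof of Theorem 7

Fix $\delta$ so that the bound in Theorem 5 is less than $1/2$. For the large $n$ with $\varepsilon_n\le\delta n^{-1/5}$, that theorem gives $\mathbb Ee_n\ge\frac12\delta n^{-1/5}$. For the other large $n$ we have $n\varepsilon_n^4\ge\log n$, and Proposition 12 gives $\mathbb Ee_n\ge c\varepsilon_n$. This proves part (ii). ∎

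## 9. Comparison with numerical experiments

The first experiment tabulated in [1] uses the Cheeger cut, the proximity kernel, the uniform density on $(0,1)\times(0,1.5)$, and $\varepsilon_n=n^{-0.3}$. The reported mean error falls from $0.0778$ at $n=1{,}000$ to $0.0161$ at $n=128{,}000$, which corresponds to a decay of about $n^{-0.32}$.

Theorem 6 applies to exactly this setting, and shows that such a decay cannot continue for the true minimizers. Our constants are not explicit, so the theorem does not contradict the reported values. As the authors of [1] point out, their algorithm starts from the continuum partition and is not guaranteed to find a global minimizer. Either this or the limited range of $n$ may account for the observed exponent.
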